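# Worst-Case Intractability of the Gaussian Importance-Weighted Evidence Lower Bound: Strongly Log-Concave Targets and Two Importance Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smooth, strongly log-concave posterior, the evidence lower bound (ELBO) can be maximized over Gaussians with polynomially many evaluations of the target. The importance-weighted ELBO (IW-ELBO) is a tighter bound, and its Bures-Wasserstein gradient was recently shown to admit an estimator whose signal-to-noise ratio does not decay with the number of importance samples $K$. We show that the guarantee for the ELBO nevertheless fails to carry over, already at $K=2$.

For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for large dimension $d$, condition number at most $d$, and $2\le K\le d^c$, every randomized algorithm needs more than $\exp(d^c)$ local queries in the worst case to come within $d^{1-\varepsilon}$ nats of the best Gaussian. This remains true if it is given equally many exact posterior samples. The accuracy is nearly sharp, since a fixed Gaussian centered at the mode is always within $\frac d2\log d$ nats.

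The proof plants an arbitrary function on $\{0,1\}^D$ in the heights of $2^D$ local maxima, in dimension polynomial in $D$ and $K$. It also gives NP-hardness for each fixed $K\ge2$, and extends to the variational Rényi importance-weighted autoencoder bound of any fixed order in $[0,1)$.

## 1 Introduction

Variational inference (VI) replaces posterior integration by optimization, so its value depends on whether that optimization can be carried out. Gaussian VI for log-concave posteriors is the main setting where this is understood. The ELBO is then concave in the mean and a square root of the covariance (Challis and Barber, 2013; Domke, 2020). It is also geodesically concave on the Bures-Wasserstein (BW) space, which yields polynomial complexity bounds for smooth, strongly log-concave targets (Lambert et al., 2022; Diao et al., 2023).

A second line of work changes the objective. The IW-ELBO of Burda et al. (2016) averages $K$ importance weights inside the logarithm. Its best-known computational drawback is gradient noise: the signal-to-noise ratio (SNR) of the usual estimator decays with $K$ (Rainforth et al., 2018), which has prompted better estimators (Tucker et al., 2019).

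Jiang, Matsubara and Tran (2026) connected these two lines. They derived the BW gradient of the IW-ELBO, proved under moment conditions that its SNR is $\Omega(1)$ in $K$, and proposed the resulting ascent scheme, BW-IW-ELBO. They observed that the objective lacks the decomposition used by Diao et al. (2023), and left the convergence analysis open. We show that no such analysis, for this or any other algorithm, can give a polynomial global guarantee under the assumptions that suffice for the ELBO. Our contributions are as follows.

**Arbitrary Landscapes.** For every $K\ge2$ and every $f:\{0,1\}^D\to[0,1]$, we construct a strongly log-concave target whose IW-ELBO has $2^D$ separated local maxima, with heights approximately prescribed by $f$. Its dimension and condition number are polynomial in $D$, $K$ and the inverse precision.

**A Nearly Sharp Lower Bound.** For large condition number $\kappa\le d$ and $2\le K\le\kappa^c$, accuracy $\kappa^{1-\varepsilon}$ requires more than $\exp(\kappa^c)$ queries in the worst case, where $c$ depends on $\varepsilon$. At $\kappa=d$, this many queries improve the worst-case error of making no query by at most a factor $d^\varepsilon\log d$. For fixed $K$, reaching accuracy $d^{1-\varepsilon}$ is also NP-hard for explicit targets.

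**Extension to Generalized Bounds.** These results hold for the variational Rényi importance-weighted autoencoder (VR-IWAE) bound of Daudel et al. (2023), at every fixed order $\alpha\in[0,1)$.

The closest lower bound we know is due to Park, Jang and Chen (2026). They show that the ordinary ELBO requires $\kappa^{1-o(1)}$ queries, which rules out acceleration but leaves the problem polynomial. Like them, we add a smoothed convex penalty to a Gaussian potential and use the classical hidden-region argument (Nemirovski and Yudin, 1983). Our new ingredient is a mechanism by which a convex potential produces an arbitrary nonconcave objective.

For importance-weighted objectives, Surendran et al. (2025) prove rates of convergence to stationary points, which are compatible with our results. Daudel et al. (2023) study the high-dimensional regime in which the largest weight dominates, and our targets lie in that regime. Optimizing the expected maximum of two Gaussian linear forms over binary decision variables is NP-hard (Bergman et al., 2021). Here the decision variable is an unconstrained Gaussian, so the discreteness has to be created.

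Section 2 fixes the setting. Section 3 states the results and gives the construction. Section 4 treats the VR-IWAE bound, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

**Setup and Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_d$ is the density of $\mathcal N(0,I_d)$. The letters $\xi,\xi_1,\xi_2,\dots$ denote standard normal variables. For $\theta\in\mathbb R^D$, let $[\theta]\in\{0,1\}^D$ have coordinates $\mathbf 1\{\theta_l>1/2\}$. Unindexed letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Variational Inference and Importance-Weighted ELBO

Let the posterior be proportional to $e^{-V}$, and let $\mathrm{BW}(\mathbb R^d)$ be the set of nondegenerate Gaussians. With $w=e^{-V}/q$, the IW-ELBO is

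$$
\mathcal L_K(q)=\mathbb E_{z_1,\dots,z_K\overset{\text{i.i.d.}}{\sim}q}\Big[\log\frac1K\sum_{i=1}^K w(z_i)\Big].
$$

The case $K=1$ is the ELBO, and $\mathcal L_1\le\mathcal L_K\le\log\int e^{-V}$ by Jensen's inequality. A Gaussian $q$ is *$\Delta$-optimal* if $\mathcal L_K(q)\ge\sup_{\mathrm{BW}(\mathbb R^d)}\mathcal L_K-\Delta$.

### 2.2 Target Class and Query Model

Define

$$
\mathcal V(d,\kappa)=\{V\in C^\infty(\mathbb R^d): I\preceq\nabla^2V\preceq\kappa I,\ \nabla V(0)=0\}.
$$

A *query* at $z$ returns the restriction of $V$ to the unit ball around $z$, and hence all derivatives at $z$. Algorithms may be adaptive and randomized, and computation between queries is free. This covers BW-IW-ELBO with any step size and batch size, as well as any other gradient estimator built from evaluations of the target.

For $K=1$, Theorem 5.8 of Diao et al. (2023) shows that polynomially many queries in $d$, $\kappa$ and $1/\Delta$ produce iterates whose best member has expected error at most $\Delta$.

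## 3 Hardness of the Gaussian IW-ELBO

### 3.1 Landscape of the IW-ELBO

**Theorem 1 (Arbitrary Landscapes).** *There is an absolute constant $C_0$ with the following property. Let $K\ge2$, $D\ge1$, $n\ge8$ and $d$ be integers, and let $\delta\in(0,1/10]$. Suppose that*

$$
n\ge P:=(DK\delta^{-1}\log n)^{C_0},\qquad d\ge(D+2)n .
$$

*Then there are numbers $\mathcal L_*$ and $S\ge n/P$, continuous maps $\theta:\mathrm{BW}(\mathbb R^d)\to\mathbb R^D$ and $\vartheta:\mathbb R^d\to\mathbb R^D$, and Gaussians $q_a$ with $\theta(q_a)=a$ for $a\in\{0,1\}^D$, such that every $f:\{0,1\}^D\to[0,1]$ has a potential $V_f$ satisfying:*

1. *$V_f$ is $\frac12$-strongly convex, and its gradient is $\frac n2$-Lipschitz.*
2. *On the ball of radius 2 around any $z$, $V_f$ depends on $f$ only through $f([\vartheta(z)])$.*
3. *For every $q\in\mathrm{BW}(\mathbb R^d)$, with $a=[\theta(q)]$,*
$$\mathcal L_K(q)\le\mathcal L_*-S\big(f(a)+\|\theta(q)-a\|_1-\delta\big).$$
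4. *For every $a\in\{0,1\}^D$, $\ \mathcal L_K(q_a)\ge\mathcal L_*-S\big(f(a)+\delta\big)$.*

**Corollary 1 (Local Maxima).** *For the potential $V_f$ of Theorem 1, each of the $2^D$ disjoint sets $O_a=\{q:\|\theta(q)-a\|_1<1/4\}$ contains a local maximum of $\mathcal L_K$ with value within $\delta S$ of $\mathcal L_*-Sf(a)$. Every continuous path that starts at $q_a$ and leaves $O_a$ passes through a point where $\mathcal L_K\le\mathcal L_K(q_a)-S/20$.*

In particular, the exact BW gradient flow started at $q_a$ never leaves $O_a$. The obstruction is therefore present even with no gradient noise.

### 3.2 Query and Computational Lower Bounds

**Theorem 2 (Query Lower Bound).** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $\kappa_\varepsilon$ such that the following holds whenever $d\ge\kappa\ge\kappa_\varepsilon$ and $2\le K\le\kappa^{c_\varepsilon}$. Suppose that an algorithm makes at most $\exp(\kappa^{c_\varepsilon})$ queries, receives at most $\exp(\kappa^{c_\varepsilon})$ independent exact posterior samples, and returns a Gaussian. Then, for some $V\in\mathcal V(d,\kappa)$, its output is $\kappa^{1-\varepsilon}$-optimal with probability at most $\exp(-\kappa^{c_\varepsilon})$.*

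At $\kappa=d$, the following elementary bound shows that the exponent $1-\varepsilon$ cannot be raised above one.

**Proposition 1.** *For every $V\in\mathcal V(d,\kappa)$ and $K\ge1$, the Gaussian $\mathcal N(0,I/\kappa)$ is $\frac d2\log\kappa$-optimal.*

Hardness persists when the target is fully known.

**Corollary 2 (NP-Hardness).** *Fix $K\ge2$ and $\varepsilon\in(0,1)$. A Boolean formula can be converted in polynomial time into a strongly convex potential on $\mathbb R^d$, with condition number at most $d$, whose value and gradient can be evaluated to any precision in polynomial time. If the formula is satisfiable, a satisfying assignment can be read in polynomial time from any $d^{1-\varepsilon}$-optimal Gaussian.*

### 3.3 Construction of the Hard Targets

When the log-weights fluctuate strongly, the IW-ELBO is governed by the best of the $K$ samples. We first build a hard best-of-$K$ problem for a convex function, and then embed it in a posterior.

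**Parameters.** Put $r=3D$ and fix a large absolute constant $C_1$. Let $R$ be the least positive integer with $\rho:=e^{-R^2/2}\le(\delta/r)^{C_1}$, and put $\gamma=\rho^{21/20}$. For large $C_1$, the integer $R$ is large, $1/\rho\le(r/\delta)^{2C_1}$, and

$$
CR^4r^5/\delta\le\rho^{-1/40} \tag{1}
$$

for each absolute constant $C$ in Appendix A.1.

Let $N\sim\mathrm{Bin}(K,1/K)$ be independent of everything else, and interpret empty minima and maxima as zero. With independent $\xi_i$, define

$$
p_0=\mathbb P(N=0),\qquad b=\mathbb E\max_{i\le N}\xi_i,\qquad \beta=\frac{b}{2\varphi(3)}.
$$

**A best-of-$K$ problem.** For $j\le r$ put $t_j=R+j/(Rr)$. For $\theta\in\mathbb R^D$ define $y=y(\theta)\in\mathbb R^r$ by

$$
y_{3l-2}=y_{3l}=\frac{1+\theta_l/4}{r},\qquad y_{3l-1}=\frac{1-\theta_l/2}{r}.
$$

These weights sum to one, and they are at least $1/(2r)$ when $\theta\in[0,1]^D$. For $u\in\mathbb R^r$, write $x=\sum_ju_j$ and define the jointly convex functions

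$$
\begin{aligned}
h(\theta,u)&=-x+R(x-R+1)_++\sum_j(u_j-t_jy_j)_+,\\
g(\theta,u)&=\frac1{p_0}\Big[(1-p_0)x+\beta\sum_j\max\{|u_j|,3y_j\}\Big].
\end{aligned}
$$

For a possibly degenerate Gaussian $\nu$ on $\mathbb R^r$ and independent $u^{(i)}\sim\nu$, let

$$
\mathcal G(\theta,\nu)=\mathbb E\min_{i\le N}h(\theta,u^{(i)})+p_0\,\mathbb E\,g(\theta,u^{(1)}).
$$

Let $\nu_\theta$ be the law of $y(\theta)\xi$. Put $G(\theta)=\mathcal G(\theta,\nu_\theta)$ and $G_l(t)=G(te_l)-G(0)$, where $e_l$ is the $l$-th unit vector. Fix rational numbers $\lambda_l$ with $|\lambda_l-G_l(1)|\le\rho^2/D$.

Let $\operatorname{dist}(\theta)$ be the $\ell_1$ distance from $\theta$ to $[0,1]^D$, and let $\ell_a(\theta)=\sum_{l:a_l=0}\theta_l+\sum_{l:a_l=1}(1-\theta_l)$. We encode $f$ by

$$
\begin{aligned}
\Gamma_f(\theta)&=\max\Big\{8\operatorname{dist}(\theta),\ \max_a f(a)\big(1-4\ell_a(\theta)\big)\Big\},\\
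W_f(\theta)&=-\sum_l\lambda_l\theta_l+\gamma\,\Gamma_f(\theta)+(R+4\beta+10)\operatorname{dist}(\theta).
\end{aligned}
$$

Finally, put $A=K^5\rho^{-3}\log n$, define $s_*$ by $\Phi(s_*)^n=1/K$, and set

$$
U_f(s,\theta,u)=\max\{h(\theta,u),\ A(s-s_*)+g(\theta,u)\}+W_f(\theta).
$$

This function is convex, piecewise linear, and nondecreasing in $s$. Its Lipschitz constant is at most $A+CRr\le L:=2A$. Let $s_1,\dots,s_K$ be independent copies of the maximum of $n$ independent standard normals, independent of the $u^{(i)}$, and define

$$
J_f(\theta,\nu)=\mathbb E\min_{i\le K}U_f(s_i,\theta,u^{(i)}).
$$

**Proposition 2 (Best-of-$K$ Landscape).** *There is a number $J_*$, independent of $f$, such that for all $\theta\in\mathbb R^D$ and all Gaussians $\nu$, with $a=[\theta]$,*

$$
\begin{aligned}
J_f(\theta,\nu)&\ge J_*+\gamma\big(f(a)+\|\theta-a\|_1-\delta/2\big),\\
J_f(a,\nu_a)&\le J_*+\gamma\big(f(a)+\delta/2\big).
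\end{aligned}
$$

*Moreover, $U_f\ge-R-D$.*

**Remark 1 (Mechanism).** The variable $s$ acts as a random switch. Samples with $s_i\le s_*$ compete through $h$, and if there are none, the cost $g$ is paid. Competition rewards variance in $x$ while $g$ charges for it, and the balance is struck near the rank-one law $\nu_\theta$.

Along these laws, the kinks of $h$ stay at the fixed positions $\xi=t_j$. Each sample's cost is therefore affine in $\theta$, and the minimum of two such costs is concave. This concavity drives $\theta$ to the vertices of the cube, where a convex function can take arbitrary values.

**The posterior.** Split $z=(u,v_0,v_1,\dots,v_D,v')$, where $u\in\mathbb R^r$, each $v_l\in\mathbb R^n$, and $v'$ holds any remaining coordinates. For a large absolute constant $C_2$, put

$$
M=\Big\lceil \frac{C_2K^4L^2Dr\log n}{\gamma\delta}\Big\rceil,\qquad \tau=M^{-2},\qquad \Lambda=\frac n{M^3},\qquad S=\gamma\Lambda. \tag{2}
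$$

Choose $C_0$ so that $M^6\le P$. Then $n\ge M^6$, $\Lambda\ge M^3$ and $S\ge n/P$. For $1\le l\le D$, define

$$
\vartheta_l(z)=\frac{\sqrt{1+\|v_l\|^2/n}-\sqrt2}{\tau},\qquad
\theta_l(q)=\frac{\sqrt{1+\mathbb E_q\|v_l\|^2/n}-\sqrt2}{\tau}.
$$

The function $\Psi_f(v_0,\theta,u)=U_f(\max_kv_{0,k},\theta,u)$ is convex and $L$-Lipschitz. Let

$$
\widetilde\Psi_f(\omega)=\min_{\omega'}\Big\{\Psi_f(\omega')+\frac M2\|\omega-\omega'\|^2\Big\}
$$

be its Moreau envelope. The potential in Theorem 1 is

$$
V_f(z)=-\log\varphi_d(z)+\Lambda\,\widetilde\Psi_f\big(v_0,\vartheta(z),u\big).
$$

The best-of-$K$ problem treats $\theta$ as deterministic and the switch as independent noise with a fixed law. A general Gaussian need not respect either restriction. The next result bounds what it can gain by violating them, and shows what it must pay.

**Proposition 3 (Rigidity).** *Let $q\in\mathrm{BW}(\mathbb R^d)$, $z\sim q$ and $H=\mathrm{KL}(q\,\|\,\varphi_d)$.*

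1. *The IW-ELBO of $q$ for the target $\varphi_d$ is at most $\log(4K)-cH/K^2$.*
2. *One can couple $z$ with a copy $s$ of $s_1$, independent of $u$, so that*
$$\mathbb E\big(s-\max_kv_{0,k}\big)_+\le C\sqrt{(H+r)\log n/n}.$$
3. *For each $l$, $\ \mathbb E|\vartheta_l(z)-\theta_l(q)|\le C(\sqrt n+H)/(\tau n)$.*

## 4 Extension to the VR-IWAE Bound

Jiang et al. (2026) also apply their BW scheme to the VR-IWAE bound

$$
\mathcal L_K^{(\alpha)}(q)=\frac1{1-\alpha}\,\mathbb E\log\frac1K\sum_{i=1}^Kw(z_i)^{1-\alpha},\qquad\alpha\in[0,1).
$$

The same targets are hard for this objective.

**Theorem 3.** *With $\mathcal L_K^{(\alpha)}$ in place of $\mathcal L_K$, Theorem 1 and Corollary 1 hold for $0\le\alpha\le1-1/D$. Theorem 2 holds for $0\le\alpha\le1-\kappa^{-c_\varepsilon}$, and Corollary 2 holds for every fixed $\alpha\in[0,1)$.*

## 5 Conclusion

Strong log-concavity and smoothness make Gaussian VI tractable with one importance sample, but they do not suffice with two. The SNR results of Jiang et al. (2026) therefore cannot be extended to a global guarantee that is polynomial in the dimension and the condition number. No change of geometry or gradient estimator can supply one.

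Our results concern the worst case, and the exponent $c_\varepsilon$ is small and not optimized. They do not cover bounded condition numbers, $K$ beyond a small power of $\kappa$, or approximate stationarity. They do show that a global convergence theory for BW-IW-ELBO with polynomial rates needs assumptions beyond those used for the ELBO.

# Appendix

## A Proofs

We use three standard results.

* **Anti-concentration** (Carbery and Wright, 2001). If $X$ is a polynomial of degree at most two in a Gaussian vector and $\mathbb E|X|>0$, then $\mathbb P(|X|\le t\,\mathbb E|X|)\le C\sqrt t$ for all $t>0$.
* **Log-Sobolev inequality** (Bakry and Émery, 1985). If $\mu'\propto e^{-V}$ with $\nabla^2V\succeq\frac12I$, then $\mathrm{KL}(\mu\|\mu')\le\mathbb E_\mu\|\nabla\log(\mu/\mu')\|^2$ for smooth positive densities $\mu$.
* **Moreau envelope** (Moreau, 1965). The envelope $\widetilde\Psi$ of a convex $L$-Lipschitz function $\Psi$ is convex and $L$-Lipschitz, and has an $M$-Lipschitz gradient. It satisfies $\Psi-L^2/(2M)\le\widetilde\Psi\le\Psi$, and the minimizer defining $\widetilde\Psi(\omega)$ is within $L/M$ of $\omega$.

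### A.1 Proof of Proposition 2

We have $p_0\ge1/4$, $\mathbb P(N=2)\ge1/(2e)$, $\mathbb EN=1$ and $\mathbb EN^4\le C$. Since $\mathbb E\max(\xi_1,\xi_2)=1/\sqrt\pi$, it follows that $0.1\le b\le1$ and $2\le\beta\le C$. Consequently,

$$
h\ge-R,\qquad g\ge\|u\|_1. \tag{3}
$$

In Steps 1–4, we assume $\theta\in[0,1]^D$.

**Step 1: the linear part.** Let $\mathcal G^{\rm lin}$ be $\mathcal G$ with $h$ replaced by $-x$. For $u\sim\nu$, let $\zeta_j=u_j/y_j$ have mean $m_j$ and standard deviation $\sigma_j$. Since $x$ is Gaussian,

$$
\mathbb E\min_{i\le N}(-x^{(i)})=-(1-p_0)\mathbb Ex-b\operatorname{sd}(x).
$$

The first term cancels against the linear term of $g$. Thus

$$
\mathcal G^{\rm lin}(\theta,\nu)=b\sum_jy_j\chi(m_j,\sigma_j)+b\Big(\sum_jy_j\sigma_j-\operatorname{sd}(x)\Big), \tag{4}
$$

where

$$
\chi(m,\sigma)=\frac{\mathbb E\max\{|m+\sigma\xi|,3\}}{2\varphi(3)}-\sigma.
$$

The function $\chi$ is convex. At $(0,1)$ its gradient vanishes, because $\mathbb E[|\xi|\mathbf 1\{|\xi|>3\}]=2\varphi(3)$, and its Hessian is $\operatorname{diag}(1,9)$. Hence

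$$
\chi(m,\sigma)-\chi(0,1)\ge c\min\{1,\ m^2+(\sigma-1)^2\}. \tag{5}
$$

The last bracket in (4) is nonnegative by the triangle inequality. So the excess $\mathcal E(\nu)=\mathcal G^{\rm lin}(\theta,\nu)-b\chi(0,1)$ is nonnegative, and $\mathcal E(\nu_\theta)=0$.

**Step 2: $\nu_\theta$ is nearly optimal.** We claim that every Gaussian $\nu$ satisfies

$$
\mathcal G(\theta,\nu)\ge G(\theta)-\rho^{11/10}. \tag{6}
$$

Put $\mathcal R(\nu)=\mathcal G(\theta,\nu)-\mathcal G^{\rm lin}(\theta,\nu)\ge0$. Since $\mathbb EN=1$ and $R$ is large,

$$
\mathcal R(\nu_\theta)\le(R+1)\,\mathbb E(\xi-R+1)_+\le(R+1)\varphi(R-1)\le\rho^{9/10}.
$$

This shows that $G(\theta)\le C$. It also proves (6) when $\mathcal E(\nu)\ge\rho^{9/10}$.

Suppose instead that $\mathcal E(\nu)<\rho^{9/10}$. By (4), (5) and $y_j\ge1/(2r)$,

$$
m_j^2+(\sigma_j-1)^2\le Cr\rho^{9/10}\le10^{-4},
$$

and $\operatorname{sd}(x)>0$. Take $\xi=(x-\mathbb Ex)/\operatorname{sd}(x)$, and let $\varsigma_j$ be its correlation with $\zeta_j$. The last bracket in (4) equals $\sum_jy_j\sigma_j(1-\varsigma_j)$. Therefore

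$$
\mathbb E(\zeta_j-\xi)^2=m_j^2+(\sigma_j-1)^2+2\sigma_j(1-\varsigma_j)\le Cr\rho^{9/10}.
$$

Each $\zeta_j-\xi$ is Gaussian, so $\|u-y\xi\|_1=\sum_jy_j|\zeta_j-\xi|$ has $L^4$ norm at most $C\sqrt r\,\rho^{9/20}$.

Evaluate $\mathcal R(\nu)$ and $\mathcal R(\nu_\theta)$ using independent copies of the coupling $(u,y\xi)$. The function $h$ is $(R+2)$-Lipschitz in $u$ for the $\ell_1$ norm, so the two integrands differ by at most

$$
(R+3)\sum_{i\le N}\|u^{(i)}-y\xi_i\|_1 .
$$

Both integrands vanish unless some $\xi_i$ or $\zeta_j^{(i)}$ with $i\le N$ exceeds $R-1$. This event has probability at most

$$
(r+1)\exp\Big(-\frac{(R-1.01)^2}{2(1.01)^2}\Big)\le(r+1)\rho^{9/10}.
$$

Hölder's inequality and (1) now give

$$
|\mathcal R(\nu)-\mathcal R(\nu_\theta)|\le CR\sqrt r\,\rho^{9/20}\big(r\rho^{9/10}\big)^{3/4}=CRr^{5/4}\rho^{9/8}\le\rho^{11/10}.
$$

Together with $\mathcal E(\nu)\ge0$, this proves (6).

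**Step 3: the shape of $G$.** Under $\nu_\theta$, the expectation of $g$ does not depend on $\theta$. Moreover,

$$
h(\theta,y(\theta)\xi)=h(0,y(0)\xi)+\sum_l\theta_lT_l(\xi),
$$

where

$$
T_l(\xi)=\frac{(\xi-t_{3l-2})_+-2(\xi-t_{3l-1})_++(\xi-t_{3l})_+}{4r}.
$$

The $T_l$ are nonnegative tent functions with disjoint supports in $\mathcal I=[R,R+1/R]$. Each has height $1/(4Rr^2)$ and satisfies $\int T_l^2=1/(24R^3r^5)$. In particular, $|\lambda_l|\le1$.

Let $Y(\theta)=\min_{i\le N}h(\theta,y(\theta)\xi_i)$, which is concave in $\theta$. Both $Y(\theta)-Y(0)$ and $\sum_l\big(Y(\theta_le_l)-Y(0)\big)$ lie in $[0,1]$. They are equal if at most one of $\xi_1,\dots,\xi_N$ lies in $\mathcal I$, since $Y$ then depends on at most one coordinate. The complementary event has probability at most $\rho^2$. Hence

$$
\Big|G(\theta)-G(0)-\sum_lG_l(\theta_l)\Big|\le\rho^2. \tag{7}
$$

For $\xi\in\mathcal I$, we have

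$$
h(\theta,y\xi)=(R-1)(\xi-R)+\sum_jy_j(\xi-t_j)_+\in[0,1],
$$

while $h(\theta,y\xi)=-\xi$ for $\xi\in[-1,0]$. Define $F(v)=\int_0^1\min\{v,v'\}\varphi(v')\,dv'$, so that $F''=-\varphi\le-\varphi(1)$ on $[0,1]$. The event $\{N=2,\ \xi_1\in\mathcal I,\ \xi_2\in[-1,0]\}$ contributes

$$
\mathbb P(N=2)\int_{\mathcal I}F\big(h(0,y(0)\xi)+tT_l(\xi)\big)\varphi(\xi)\,d\xi
$$

to $\mathbb EY(te_l)$. Since $\varphi\ge c\rho$ on $\mathcal I$, the second derivative of this expression in $t$ is at most $-c\rho/(R^3r^5)\le-20\gamma$, by (1). The contribution of the complementary event is concave. As $G_l(0)=0$, for $t\in[0,1]$ we obtain

$$
G_l(t)-tG_l(1)\ge10\gamma\,t(1-t)\ge5\gamma\min\{t,1-t\}. \tag{8}
$$

**Step 4: the switch.** Put $\bar s=\mathbb E(\min_is_i-s_*)_+$ and

$$
\widehat J(\theta,\nu)=J_f(\theta,\nu)-W_f(\theta)-A\bar s.
$$

We compare $\widehat J$ with $\mathcal G$.

The density $n\varphi\Phi^{n-1}$ of $s_i$ is at most $1+\sqrt{2\log n}$. For $s\ge\sqrt{2\log n}$, this follows from $n\varphi(s)\le1$. For smaller $s$, use $\varphi(s)\le(1+s_+)(1-\Phi(s))$ and $n(1-\Phi)\Phi^{n-1}\le1$.

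Call sample $i$ a survivor if $s_i\le s_*$. The number of survivors has the law of $N$. Write $h_i,g_i$ for the values at $(\theta,u^{(i)})$, and put

$$
X=\max_i(|h_i|+|g_i|),\qquad Z=\min_i\max\{h_i,\ A(s_i-s_*)+g_i\}.
$$

If there are survivors, let $Z'$ be the smallest $h_i$ among them. Otherwise, let $Z'=A(s_k-s_*)+g_k$, where $k=\arg\min_is_i$. By independence of the $s_i$ and the $u^{(i)}$,

$$
\mathbb EZ'=A\bar s+\mathcal G(\theta,\nu).
$$

Both $Z$ and $Z'$ are within $X$ of $A(\min_is_i-s_*)_+$. They coincide if $s_*,s_1,\dots,s_K$ are pairwise more than $2X/A$ apart. Conditionally on the $u^{(i)}$, this separation fails with probability at most $CK^2X\sqrt{\log n}/A$. Thus

$$
|\widehat J(\theta,\nu)-\mathcal G(\theta,\nu)|\le\frac{CK^3\sqrt{\log n}}A\,\mathbb E(h_1^2+g_1^2). \tag{9}
$$

Let $B^2=\max_j\mathbb Eu_j^2$. Apply anti-concentration to the square of a coordinate attaining this maximum. With probability at least $1/2$, it gives $\min_i\|u^{(i)}\|_1\ge cB/K$. Considering the event of no survivors and using (3), we find

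$$
\widehat J(\theta,\nu)\ge-R+p_0\,\mathbb E\min_i\|u^{(i)}\|_1\ge-R+cB/K.
$$

Hence $\widehat J(\theta,\nu)\ge G(\theta)$ unless $B\le CKR$.

When $B\le CKR$, which includes the case $\nu=\nu_\theta$, we have $\mathbb E(h_1^2+g_1^2)\le CK^2R^4r^2$. The right side of (9) is then at most $\rho^2$. Combining this with (6), for all $\nu$,

$$
\widehat J(\theta,\nu)\ge G(\theta)-\rho^{11/10}-\rho^2,\qquad \widehat J(\theta,\nu_\theta)\le G(\theta)+\rho^2. \tag{10}
$$

**Step 5: conclusion.** Set $J_*=A\bar s+G(0)$. For $\theta$ in the cube and $a=[\theta]$, we have $\Gamma_f(\theta)\ge f(a)-4\|\theta-a\|_1$ and $\Gamma_f(a)=f(a)$. Therefore (7), (8), (10) and the choice of $\lambda_l$ give

$$
\begin{aligned}
J_f(\theta,\nu)&\ge J_*+\gamma\big(f(a)+\|\theta-a\|_1\big)-\rho^{11/10}-3\rho^2,\\
J_f(a,\nu_a)&\le J_*+\gamma f(a)+3\rho^2.
\end{aligned}
$$

Both errors are at most $\gamma\delta/2$ by (1).

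For general $\theta$, let $\bar\theta$ be its coordinatewise projection onto the cube. Without the last term of $W_f$, the function $U_f$ is $(R+4\beta+9)$-Lipschitz in $\theta$ for the $\ell_1$ norm. Hence

$$
U_f(s,\theta,u)\ge U_f(s,\bar\theta,u)+\operatorname{dist}(\theta).
$$

Since $[\bar\theta]=[\theta]=a$ and $\|\theta-a\|_1=\|\bar\theta-a\|_1+\operatorname{dist}(\theta)$, the lower bound extends to all $\theta$. The same inequality, together with (3) and $W_f(\bar\theta)\ge-D$, gives $U_f\ge-R-D$. ∎

### A.2 Proof of Proposition 3

**Part 1.** The variable $X=\log(\varphi_d/q)(z)$ is a polynomial of degree at most two in $z$, with $\mathbb EX=-H$ and $\mathbb Ee^X=1$. For independent copies $X_i$, let $Y=\log(K^{-1}\sum_ie^{X_i})$. Then $\mathbb EY\le0$ and $\mathbb EY_+\le\mathbb Ee^Y=1$.

Take $t=c/K^2$ with $c$ small. If $tH<\log(4K)$, the claim follows from $\mathbb EY\le0$. Otherwise, anti-concentration and $\mathbb E|X|\ge H$ give $\mathbb P(|X|\le tH)\le1/(4K)$, and Markov's inequality gives $\mathbb P(X>tH)\le1/(4K)$. So all the $X_i$ are below $-tH$ with probability at least $1/2$. It follows that $\mathbb EY\le1-tH/2$.

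**Part 2.** Write $z=m+\Sigma^{1/2}\eta$ with $\eta\sim\mathcal N(0,I_d)$. Then

$$
\varpi^2:=\mathbb E\|z-\eta\|^2=\|m\|^2+\|\Sigma^{1/2}-I\|_F^2\le2H.
$$

This special case of Talagrand's (1996) inequality follows by applying $(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda$ to the eigenvalues of $\Sigma$.

The block $u$ is a function of $\Pi\eta$ for an orthogonal projection $\Pi$ of rank $r$. Let $\eta''$ be an independent copy of $\eta$, and put $\eta'=(I-\Pi)\eta+\Pi\eta''$. Then $\eta'$ is standard Gaussian, is independent of $u$, and satisfies $\mathbb E\|z-\eta'\|^2\le4(H+r)$.

Let $s$ be the largest coordinate of $\eta'$ in the block corresponding to $v_0$. Its index $k_*$ is uniform on that block. Let $\Delta_k$ be the coordinates of $z-\eta'$ in the block. Then $(s-\max_kv_{0,k})_+\le|\Delta_{k_*}|$.

Apply Hölder's inequality with $p=\log n\ge2$, followed by the Gaussian moment bound $\|\Delta_k\|_{L^p}\le C\sqrt p\,\|\Delta_k\|_{L^2}$ and Cauchy–Schwarz:

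$$
\mathbb E|\Delta_{k_*}|\le n^{-1+1/p}\sum_k\|\Delta_k\|_{L^p}\le\frac{C\sqrt{\log n}}n\sum_k\|\Delta_k\|_{L^2}\le C\sqrt{\frac{(H+r)\log n}n}.
$$

**Part 3.** Let $m_l,\Sigma_l$ be the mean and covariance of $v_l$. Then $\|\Sigma_l\|_F\le\sqrt n+2\varpi+\varpi^2$, $\|\Sigma_l\|_{\rm op}\le(1+\varpi)^2$ and $\|m_l\|\le\varpi$. Hence

$$
\operatorname{Var}\|v_l\|^2=2\|\Sigma_l\|_F^2+4m_l^\top\Sigma_lm_l\le C(\sqrt n+H)^2.
$$

The claim follows because $\vartheta_l$ is $1/(2\tau n)$-Lipschitz as a function of $\|v_l\|^2$. ∎

### A.3 Proof of Theorem 1

**Part 1.** Put $\Theta(z)=(v_0,\vartheta(z),u)$. The functions $\vartheta_l$ depend on disjoint blocks and satisfy

$$
\|\nabla\vartheta_l\|\le\frac1{\tau\sqrt n}\le\frac1M,\qquad \|\nabla^2\vartheta_l\|_{\rm op}\le\frac1{\tau n}.
$$

In particular, $\Theta$ is 1-Lipschitz.

The first-order Taylor remainder of $\widetilde\Psi_f\circ\Theta$ between $z$ and $z'$ is a sum of two terms. The remainder of $\widetilde\Psi_f$ lies between $0$ and $\frac M2\|z'-z\|^2$. The remainder of $\Theta$, paired with $\nabla\widetilde\Psi_f$, has absolute value at most $\frac L{2\tau n}\|z'-z\|^2$.

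Since $\Lambda/(\tau n)=1/M$, the strong convexity constant of $V_f$ is at least $1-L/M\ge1/2$. Its smoothness constant is at most $1+L/M+n/M^2\le n/2$.

**Part 2.** For every $\theta$ and $a$, we have $\ell_a(\theta)\ge\|\theta-a\|_1-2\operatorname{dist}(\theta)$. If $\|\theta-a\|_1\ge1/4$, it follows that

$$
f(a)\big(1-4\ell_a(\theta)\big)\le8\operatorname{dist}(\theta).
$$

Thus $f(a)$ affects $\Gamma_f$ only where $\|\theta-a\|_1<1/4$.

Evaluating $V_f$ within distance 2 of $z$ involves $\Gamma_f$ only at points within $\ell_1$ distance $\sqrt D(2+L)/M\le1/4$ of $\vartheta(z)$. So $f(a)$ matters only if $\|\vartheta(z)-a\|_1<1/2$, which forces $a=[\vartheta(z)]$.

**Part 3.** Let $\nu$ be the law of $u$ under $q$, and let $H=\mathrm{KL}(q\|\varphi_d)$. Bounding the penalty in each weight by the smallest penalty and using part 1 of Proposition 3,

$$
\mathcal L_K(q)\le\log(4K)-\frac{cH}{K^2}+\frac{\Lambda L^2}{2M}-\Lambda\,\mathbb E\min_i\Psi_f(\Theta(z_i)). \tag{11}
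$$

The function $U_f$ is $L$-Lipschitz and nondecreasing in $s$. Applying parts 2 and 3 of Proposition 3 independently to each sample gives

$$
\mathbb E\min_i\Psi_f(\Theta(z_i))\ge J_f(\theta(q),\nu)-CKL\Big[\sqrt{\frac{(H+r)\log n}n}+\frac{D(\sqrt n+H)}{\tau n}\Big].
$$

Multiply the error by $\Lambda$. With $c$ as in (11), the two terms involving $H$ satisfy

$$
\begin{aligned}
\frac{C\Lambda KLD}{\tau n}H&=\frac{CKLD}MH\le\frac{cH}{2K^2},\\
C\Lambda KL\sqrt{\frac{H\log n}n}&\le\frac{cH}{2K^2}+\frac{C\Lambda K^4L^2\log n}{M^3}.
\end{aligned}
$$

The first bound uses (2), and the second uses the arithmetic–geometric mean inequality. The negative term in (11) absorbs both multiples of $H$.

Because $n\ge M^6$ and $\Lambda\ge M^3$, each remaining error is at most $C\Lambda K^4L^2Dr\log n/M$. Their sum is at most $\Lambda\gamma\delta/2$ when $C_2$ is large. Hence

$$
\mathcal L_K(q)\le-\Lambda J_f(\theta(q),\nu)+S\delta/2.
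$$

Proposition 2 gives the claim with $\mathcal L_*=-\Lambda J_*$.

**Part 4.** Let $q_a$ have independent blocks. Take $v_0$ and $v'$ to be standard Gaussian, and take

$$
v_l\sim\mathcal N\big(0,\ ((\sqrt2+\tau a_l)^2-1)I_n\big),\qquad u\sim\mathcal N\big(0,\ y(a)y(a)^\top+M^{-2}I_r\big).
$$

Then $\theta(q_a)=a$. The variance of each coordinate of $v_l$ lies in $[1,1+4\tau]$, so

$$
H=\mathrm{KL}(q_a\|\varphi_d)\le4Dn\tau^2+r\log M\le Cr\Lambda/M.
$$

For $X=\log(\varphi_d/q_a)(z)$, we have $\mathbb E|X|=H+2\mathbb EX_+\le H+2$. Therefore

$$
\mathcal L_K(q_a)\ge\mathbb E\max_i\log w(z_i)-\log K\ge-\Lambda\,\mathbb E\min_i\Psi_f(\Theta(z_i))-K(H+2)-\log K. \tag{12}
$$

Under $q_a$, the switch $\max_kv_{0,k}$ has exactly the law of $s_1$ and is independent of the other blocks. Also, $\mathbb E|\vartheta_l(z)-a_l|\le C/(\tau\sqrt n)\le C/M$, and $u$ can be coupled with $\nu_a$ at expected distance at most $\sqrt r/M$. Thus

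$$
\mathbb E\min_i\Psi_f(\Theta(z_i))\le J_f(a,\nu_a)+CKLr/M.
$$

By (2), $\mathcal L_K(q_a)\ge-\Lambda J_f(a,\nu_a)-S\delta/2$. Proposition 2 completes the proof. ∎

### A.4 Proof of Corollary 1

Writing $z_i=m+\Sigma^{1/2}\eta_i$ and using dominated convergence shows that $\mathcal L_K$ is continuous. By (11) and $U_f\ge-R-D$, the divergence $\mathrm{KL}(q\|\varphi_d)$ is bounded on each superlevel set of $\mathcal L_K$. These sets are therefore compact in $\mathrm{BW}(\mathbb R^d)$, and $\mathcal L_K$ attains its maximum on $\{q:\|\theta(q)-a\|_1\le1/4\}$.

If $\|\theta(q)-a\|_1=1/4$, Theorem 1 gives

$$
\mathcal L_K(q_a)-\mathcal L_K(q)\ge S(1/4-2\delta)\ge S/20.
$$

This proves the statement about paths and places the maximizer in the open set $O_a$. Its value is bounded by parts 3 and 4 of Theorem 1. ∎

### A.5 Proof of Theorem 2

**Parameters.** Take

$$
c_\varepsilon=\frac{\varepsilon}{3C_0+3},\qquad\delta=\frac1{10},\qquad D=\lceil10\kappa^{c_\varepsilon}\rceil,\qquad n=\Big\lfloor\frac\kappa{D+2}\Big\rfloor.
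$$

For large $\kappa$, we have $P\le\kappa^{3C_0c_\varepsilon}$ and $n\ge\kappa^{1-2c_\varepsilon}$. So Theorem 1 applies, with $S\ge10\kappa^{1-\varepsilon}$.

**Normalization.** Let $\overline V_f$ be the convolution of $V_f$ with a smooth radial probability density supported in the ball of radius $1/n$. It has the same curvature bounds, and $0\le\overline V_f-V_f\le1$. The IW-ELBO therefore decreases by an amount between zero and one.

The potential $\overline V_f$ is even in each of $v_1,\dots,v_D$, so its minimizer lies in the subspace where these blocks vanish. There $\vartheta_l=(1-\sqrt2)M^2$. By the proof of part 2 of Theorem 1, $\overline V_f$ does not depend on $f$ on this subspace. All the potentials thus have the same minimizer $z_*$, and $z\mapsto\overline V_f(z_*+\sqrt2z)$ belongs to $\mathcal V(d,\kappa)$.

This common affine change of variables preserves optimality gaps, so we work in the original coordinates. Since $\sqrt2+1/n\le2$, the answer to a query at $z$ depends on $f$ only through $f([\vartheta(z)])$.

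**The hidden vertex.** Let $f_\varnothing\equiv1$, and let $f_a$ equal zero at $a$ and one elsewhere. For the target indexed by $a$, a Gaussian with $[\theta(q)]\ne a$ has optimality gap at least $0.8S-1>\kappa^{1-\varepsilon}$. Success therefore requires $[\theta(q)]=a$.

Put $Q=\lfloor\exp(\kappa^{c_\varepsilon})\rfloor$, and let $\mu_\varnothing,\mu_a$ be the corresponding posteriors. We may give the algorithm all $Q$ samples in advance. First suppose that these are drawn from $\mu_\varnothing$, whatever the target.

Fix the samples and the algorithm's randomness, and run it on $f_\varnothing$. Its queries $z$ and its output $q$ determine at most $Q+1$ vertices $[\vartheta(z)]$ and $[\theta(q)]$. For any other vertex $a$, the run on $f_a$ is identical and fails. Averaged over uniform $a$, the success probability is at most $(Q+1)2^{-D}$.

**Restoring the true samples.** The gradients of $\overline V_{f_a}$ and $\overline V_{f_\varnothing}$ agree unless $[\vartheta(z)]=a$, and they always differ by at most $2\Lambda L\le n$. The log-Sobolev inequality gives

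$$
\sum_a\mathrm{KL}(\mu_\varnothing\|\mu_a)\le n^2\sum_a\mu_\varnothing\{z:[\vartheta(z)]=a\}=n^2.
$$

By Pinsker's and Jensen's inequalities, the total variation distance between $\mu_\varnothing^{\otimes Q}$ and $\mu_a^{\otimes Q}$ is at most $n\sqrt{Q2^{-D}}$ on average over $a$. The true average success probability is therefore at most

$$
(Q+1)2^{-D}+n\sqrt{Q2^{-D}}\le\exp(-\kappa^{c_\varepsilon})
$$

for large $\kappa$. The same bound must hold for at least one $a$. ∎

### A.6 Proof of Proposition 1

We have $\frac12\|z\|^2\le V(z)-V(0)\le\frac\kappa2\|z\|^2$. The first inequality gives

$$
\sup\mathcal L_K\le\log\int e^{-V}\le-V(0)+\tfrac d2\log(2\pi).
$$

For $q=\mathcal N(0,I/\kappa)$, the second gives $\mathcal L_K(q)\ge\mathcal L_1(q)\ge-V(0)+\frac d2\log(2\pi/\kappa)$. Subtracting proves the claim. ∎

### A.7 Proof of Corollary 2

Pad the formula with unused variables so that their number $D$ is at least two and at least the formula's length. Let $f$ be zero on satisfying assignments and one elsewhere. Take $\delta=1/10$, $n=D^k$ and $d=(D+2)n$. For a large integer $k$ depending only on $K$ and $\varepsilon$, Theorem 1 applies with $S\ge10d^{1-\varepsilon}$. The condition number of $V_f$ is at most $n\le d$.

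Each $\lambda_l$ requires integrals of Lipschitz functions against Gaussians in dimension at most $K$, to inverse-polynomial accuracy. Riemann sums compute these in polynomial time. The other constants are given by elementary functions, $\Phi^{-1}$, and the fixed integrals $\int t\,\varphi(t)\Phi(t)^j\,dt$ for $j<K$. They can be computed to any number of bits in polynomial time.

By the proof of part 2 of Theorem 1, evaluating $V_f(z)$ involves only the term $a=[\vartheta(z)]$ of the maximum over vertices in $\Gamma_f$. The Moreau envelope and its gradient are then obtained from one value of $f$ and a convex quadratic program of polynomial size.

Suppose that the formula is satisfiable and $q$ is $d^{1-\varepsilon}$-optimal. With $a=[\theta(q)]$, parts 3 and 4 of Theorem 1 give

$$
f(a)+\|\theta(q)-a\|_1\le2\delta+1/10=3/10.
$$

Hence $f(a)=0$. The assignment $a$ is recovered by computing $\theta(q)$ to accuracy $1/10$ and rounding. ∎

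### A.8 Proof of Theorem 3

The power-mean inequality gives $\mathcal L_K^{(\alpha)}\le\mathcal L_K$. So (11) and part 3 of Theorem 1 remain valid. For $\alpha\le1-1/D$,

$$
\mathcal L_K^{(\alpha)}(q)\ge\mathbb E\max_i\log w(z_i)-D\log K.
$$

This replaces $\log K$ in (12) by $D\log K\le Kr\Lambda/M$, which is absorbed in the same error term. Thus part 4 also holds. Parts 1 and 2 do not involve the objective.

The proofs of Corollary 1, Theorem 2 and Corollary 2 now apply unchanged. For Theorem 2, note that $1-\kappa^{-c_\varepsilon}\le1-1/D$. For Corollary 2, pad the formula until $D\ge1/(1-\alpha)$. ∎
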